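# A Short Proof of Identifiability and MM Convergence for the Multinomial Logit Demand Model

Claude

*Autonomous unpublished manuscript*

We consider a multinomial logit (MNL) demand model with Poisson arrivals, estimated from integer sales counts, product availability and a known market share. Every product and every period is assumed to have at least one sale. Abdallah and Vulcano proved that the maximum likelihood estimate exists and is unique exactly when a directed graph built from the data is strongly connected. They also proved that a minorization-maximization (MM) algorithm then converges to it from any starting point.

We derive both results from one observation. When the reciprocal of the conditional likelihood is multiplied out, each simple path from product $i$ to product $j$ contributes the ratio $v_j/v_i$ of their preference weights as a term. If the graph is strongly connected and one weight is fixed, the reciprocal likelihood is therefore a sum of hyperbolic cosines of the log-weights plus a nonnegative convex remainder. It is strongly convex on the whole space, which gives existence, uniqueness and convergence together.

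*Key words:* multinomial logit; maximum likelihood estimation; identifiability; MM algorithm; strong connectivity; posynomials

## 1. Introduction

A retailer records what was sold and what was on the shelf, but rarely sees the customers who leave without buying. To recover demand from such records, it is common to combine Poisson arrivals with MNL choice and fit the model by maximum likelihood (ML). Two questions precede any use of the fitted model: whether the data determine a single estimate, and whether the fitting algorithm finds it.

Abdallah and Vulcano (2016) answer both. Their main theorem, Proposition 3, states that the model is identifiable if and only if a graph of observed choices is strongly connected.[1] Their Propositions 4 and 5 establish the convergence of an MM algorithm. Like the classical arguments for paired comparisons, their proofs work with the log-likelihood and treat existence, uniqueness and convergence separately.

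We work with the reciprocal of the likelihood instead. It is a product with one factor per unit sold, and every factor has the form

$$1+\sum_{j \text{ offered but not chosen}} \frac{v_j}{v_i},$$

where $i$ is the product chosen. The edges of a simple path come from different factors, so their ratios can be multiplied together in the expansion. The result telescopes to the ratio of the weights at the two ends of the path.

This observation simplifies the theory in two ways. First, it gives existence and uniqueness at once, without studying parameter sequences that escape to infinity and without using the concavity of the log-likelihood. Second, it bounds the distance to the estimate by the size of the gradient, so convergence of the algorithm follows without extracting subsequences.

We prove all three propositions for arbitrary assortments and integer sales counts, with at least one sale per product and per period. The condition on periods is implicit in the source, and Section 3.2 explains what happens without it. The proofs, given in the Appendix, use only calculus and elementary facts about convex functions.

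## 2. Literature Review

Vulcano et al. (2012) study the demand model considered here and estimate it with an expectation-maximization method. Abdallah and Vulcano (2016) reduce the estimation to a conditional MNL problem and obtain the results that we reprove. The graph condition and the iteration go back, for paired comparisons, to Zermelo (1929) and Ford (1957).

Hunter (2004) gives the standard modern proof, which Abdallah and Vulcano adapt. It shows that the upper level sets of the likelihood are compact, obtains strict concavity from Hölder's inequality and its equality case, and concludes with a theorem on limit points of ascent algorithms. Section 6.2 compares this route with ours.

Newman (2023) gives a short ascent argument for paired comparisons with one coordinate updated at a time, taking existence and uniqueness from Zermelo and Ford. Vojnovic et al. (2020) derive convergence rates from strong convexity of the negative log-likelihood on a bounded region containing the estimate. Qu et al. (2023) identify the iteration with Sinkhorn's matrix balancing algorithm and quantify its linear convergence. Han et al. (2026) analyze local rates for a family of related iterations. We make no claim about rates.

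The closest precedent for our method lies outside choice modeling. Gurvits and Samorodnitsky (2002), as restated in Gurvits (2009, Section 3.3 of the arXiv version), consider homogeneous polynomials $p$ of degree $n$ in $n$ variables with nonnegative coefficients. They show that if $p/(x_1\cdots x_n)$ contains every ratio $x_i/x_j$, then $p$ has a unique positive minimizer subject to $x_1\cdots x_n=1$. See also Gurvits and Leake (2026). The idea of reading existence and uniqueness off these monomials is theirs. The convexity of such sums in logarithmic variables is the basis of geometric programming (Duffin et al. 1967).

What we add is the observation that simple paths place these monomials in the reciprocal MNL likelihood, and the use of the resulting global strong convexity to prove MM convergence. We have not found this argument in the literature on these models. Our other ingredients are known. Lemma 1 is the usual Poisson–multinomial factorization, also used by Abdallah and Vulcano. Lemma 3 combines Hunter's minorization with a likelihood gain estimate familiar from iterative scaling (Darroch and Ratcliff 1972). We prove everything that we use.

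## 3. Model description

### 3.1. Basics

The products are $\mathcal N=\{1,\dots,n\}$. In period $t=1,\dots,T$, the assortment $S_t\subseteq\mathcal N$ is offered and $z_{it}$ units of product $i$ are sold. Each $z_{it}$ is a nonnegative integer, and $z_{it}=0$ for $i\notin S_t$. We write

$$K_i=\sum_t z_{it},\qquad m_t=\sum_i z_{it},$$

and assume throughout that $K_i\ge1$ and $m_t\ge 1$ for all $i$ and $t$.

Product $i$ has preference weight $v_i=e^{\beta_i}$, and the no-purchase option has weight 1. Let $V_t(\boldsymbol\beta)=\sum_{j\in S_t}e^{\beta_j}$. The number of arrivals in period $t$ is Poisson with mean $\lambda_t>0$, and each arrival buys $i\in S_t$ with probability $e^{\beta_i}/(1+V_t)$. Given a market share $s\in(0,1)$, we call $\boldsymbol\beta\in\mathbb R^n$ *feasible* if

$$\sum_i e^{\beta_i}=\tilde s,\qquad \tilde s:=\frac{s}{1-s}.$$

The directed graph $G$ has node set $\mathcal N$. For $i\ne j$, it has an edge $i\to j$ if some unit of $i$ was sold in a period in which $j$ was offered.

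### 3.2. The likelihood functions

Up to a constant, the incomplete data log-likelihood is

$$\ell_I(\boldsymbol\beta,\boldsymbol\lambda)=\sum_i K_i\beta_i+\sum_t\left[m_t\log\frac{\lambda_t}{1+V_t}-\frac{\lambda_tV_t}{1+V_t}\right].$$

The log-likelihood conditional on the totals $m_t$, called $\ell_{MNL}$ in the source, is

$$\ell(\boldsymbol\beta)=\sum_iK_i\beta_i-\sum_t m_t\log V_t=\sum_t\sum_{i\in S_t}z_{it}\log\frac{e^{\beta_i}}{V_t}\;\le\;0. \tag{1}$$

Its gradient is $\nabla\ell=\boldsymbol K-\boldsymbol E$, where

$$E_i(\boldsymbol\beta)=\sum_{t:\,i\in S_t}m_t\frac{e^{\beta_i}}{V_t}>0,\qquad\quad \sum_iE_i=\sum_tm_t=\sum_iK_i. \tag{2}$$

Thus $E_i$ is the predicted number of sales of product $i$. A *stationary point* is a point where the full gradient vanishes. The first lemma removes the arrival rates from the problem.

**Lemma 1.** *Let $\lambda_t^*(\boldsymbol\beta)=m_t(1+V_t)/V_t$. A pair $(\boldsymbol\beta,\boldsymbol\lambda)$ is stationary for $\ell_I$ if and only if $\boldsymbol\beta$ is stationary for $\ell$ and $\boldsymbol\lambda=\boldsymbol\lambda^*(\boldsymbol\beta)$. The same equivalence holds for maximizers subject to feasibility. Moreover, $\ell_I(\boldsymbol\beta,\boldsymbol\lambda^*(\boldsymbol\beta))-\ell(\boldsymbol\beta)$ is constant.*

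The assumption $m_t\ge1$ matters only for the arrival rates. If a nonempty assortment records no sale, then $\partial\ell_I/\partial\lambda_t<0$ everywhere, and $\ell_I$ has no stationary point whatever the graph. Such a period has no effect on $G$, $\ell$ or $\boldsymbol E$. If the boundary value $\lambda_t=0$ is allowed, it is the unique best choice and agrees with the formula for $\lambda_t^*$. All our statements about maximizers and convergence then remain valid.

## 4. Identifiability of the demand model

### 4.1. The reciprocal likelihood

Adding the same constant to every $\beta_i$ changes neither $\ell$ nor $\boldsymbol E$. We therefore use the coordinates $x_i=\beta_i-\beta_n$ for $i<n$, with the convention $x_n=0$. The map $\boldsymbol\beta\mapsto\boldsymbol x$ is a bijection from the feasible set onto $\mathbb R^{n-1}$, with continuous inverse

$$\beta_i=x_i+\log\frac{\tilde s}{\sum_{j=1}^n e^{x_j}}. \tag{3}$$

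By (1), the reciprocal likelihood is

$$f(\boldsymbol x):=e^{-\ell(\boldsymbol\beta)}=\prod_t\prod_{i\in S_t}\Big(\sum_{j\in S_t}e^{x_j-x_i}\Big)^{z_{it}}, \tag{4}$$

and its partial derivatives are

$$\frac{\partial f}{\partial x_i}=e^{-\ell(\boldsymbol\beta)}\big(E_i(\boldsymbol\beta)-K_i\big),\qquad i<n. \tag{5}$$

Multiplying out (4) gives a finite sum of exponentials of linear functions, so $f$ is convex for all data. The next lemma identifies some of the terms. It is the only place where we use strong connectivity as a hypothesis. Norms are Euclidean.

**Lemma 2.** *If $G$ is strongly connected, then*

$$f(\boldsymbol x)=\sum_{i<n}\big(e^{x_i}+e^{-x_i}\big)+R(\boldsymbol x), \tag{6}$$

*where $R$ is nonnegative and convex. Consequently, $f$ has a minimizer $\boldsymbol x^*$, and*

$$2\|\boldsymbol x-\boldsymbol x^*\|\le\|\nabla f(\boldsymbol x)\|\qquad\text{for all }\boldsymbol x\in\mathbb R^{n-1}. \tag{7}$$

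### 4.2. The characterization

We can now state the main theorem, which is Proposition 3 of Abdallah and Vulcano (2016).

**Proposition 1.** *Under the assumptions of Section 3.1, the following are equivalent for each $s\in(0,1)$:*

*(i) $G$ is strongly connected.*

*(ii) $\ell$ has exactly one feasible stationary point, and this point is the unique maximizer of $\ell$ over the feasible set.*

*(iii) $\ell_I$ has exactly one stationary point with $\boldsymbol\beta$ feasible, and this point is the unique maximizer of $\ell_I$ over feasible $\boldsymbol\beta$ and positive $\boldsymbol\lambda$.*

The proof also shows that in (ii), and likewise in (iii), uniqueness of the stationary point and uniqueness of the maximizer are each equivalent to (i) on their own.

## 5. Computing ML Estimates

### 5.1. The MM iteration

The algorithm of Abdallah and Vulcano (2016, Table 1) multiplies each weight by the ratio of observed to predicted sales, and then restores the market share. One iteration maps $\boldsymbol\beta$ to $\boldsymbol\beta^+$, where

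$$\beta_i^+=\beta_i+\log\frac{K_i}{E_i(\boldsymbol\beta)}+c,\qquad i\in\mathcal N, \tag{8}$$

and $c$ is the constant that makes $\boldsymbol\beta^+$ feasible. Let $\boldsymbol\beta^{(k)}$ denote the iterates from an arbitrary $\boldsymbol\beta^{(1)}\in\mathbb R^n$, and set $\boldsymbol\lambda^{(k)}=\boldsymbol\lambda^*(\boldsymbol\beta^{(k)})$.

**Lemma 3.** *For every $\boldsymbol\beta\in\mathbb R^n$,*

$$\ell(\boldsymbol\beta^+)-\ell(\boldsymbol\beta)\ge\sum_i\Big(\sqrt{K_i}-\sqrt{E_i(\boldsymbol\beta)}\Big)^2 .$$

### 5.2. Convergence

The total gain in log-likelihood is finite, so Lemma 3 forces predicted sales to approach observed sales. Inequality (7) turns this into convergence of the parameters. The following result contains Propositions 4 and 5 of Abdallah and Vulcano (2016).

**Proposition 2.** *Under the assumptions of Section 3.1, the following hold for every starting point.*

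*(a) The sequences $\ell(\boldsymbol\beta^{(k)})$ and $\ell_I(\boldsymbol\beta^{(k)},\boldsymbol\lambda^{(k)})$ are nondecreasing, and $\nabla\ell(\boldsymbol\beta^{(k)})\to\boldsymbol 0$. In particular, every limit point of $\boldsymbol\beta^{(k)}$ is stationary for $\ell$.*

*(b) If $G$ is strongly connected, then $(\boldsymbol\beta^{(k)},\boldsymbol\lambda^{(k)})$ converges to the unique maximizer of $\ell_I$ subject to the market share constraint.*

## 6. Example and Comparison

### 6.1. A three-product example

Take three periods with one sale each: product 1 from $\{1,2\}$, product 2 from $\{2,3\}$, and product 3 from $\{1,3\}$. The graph is a directed cycle, and

$$e^{-\ell}=\Big(1+\frac{v_2}{v_1}\Big)\Big(1+\frac{v_3}{v_2}\Big)\Big(1+\frac{v_1}{v_3}\Big)=2+\sum_{i\ne j}\frac{v_j}{v_i}.$$

Three of the six ratios come from single edges, and the other three come from paths of length two. With $v_3=1$, this equals $2\cosh x_1+2\cosh x_2+R$, where $R=2+2\cosh(x_1-x_2)$. The unique minimizer is $\boldsymbol x=\boldsymbol 0$.

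If the third assortment is $\{3\}$ instead, the edge $3\to1$ disappears and

$$e^{-\ell}=1+\frac{v_2}{v_1}+\frac{v_3}{v_2}+\frac{v_3}{v_1}.$$

Only the ratios belonging to the remaining paths survive, and the infimum 1 is not attained.

### 6.2. Comparison with the standard proof

The shortest version of the standard proof known to us has the four steps listed below. All four are replaced by the expansion (6) and its consequence (7).

| Step | Standard proof | Proof given here |
|---|---|---|
| Existence | Control weight ratios along paths to show that level sets are compact | $f\ge\Vert\boldsymbol x\Vert^2$, by (6) |
| Convexity | Apply Hölder's inequality, or write the Hessian using covariance matrices | $f$ is a sum of exponentials |
| Uniqueness | Find the equality case in each assortment and propagate it through the graph | Set $\nabla f=\boldsymbol 0$ in (7) |
| Convergence | Extract subsequences and show that each limit is the stationary point | Let $\nabla f\to\boldsymbol 0$ in (7) |

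Both proofs also need the elimination of $\boldsymbol\lambda$, an ascent inequality and the short converse argument.

The change of objective is what makes the saving possible. The gradient $\boldsymbol K-\boldsymbol E$ is bounded, so for $n\ge2$ no global inequality of the form (7) can hold for $\ell$. It does hold for $e^{-\ell}$.

## 7. Conclusions

For integer sales counts, strong connectivity of the choice graph can be read directly from the terms of the reciprocal MNL likelihood. Those terms make the function strongly convex, and both identifiability and global convergence of the MM algorithm follow.

The argument has two limits. It uses one factor per unit sold, so it does not cover the arbitrary real-valued observation weights that the classical proof can accommodate. Such weights do not occur in the Poisson sales model. Also, the factor $e^{-\ell}$ in (5) is typically exponential in the number of sales, so (7) is a tool for proving convergence rather than a practical error bound.

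## Endnotes

1. Proposition numbers refer to the working paper of May 17, 2016. As in that paper, "identifiable" means that the likelihood of the observed data has a unique maximizer once the market share is fixed.

## Appendix

## A1. Proofs of Technical Results

**Proof of Lemma 1.** Put $\mu_t=\lambda_tV_t/(1+V_t)$. The map $(\boldsymbol\beta,\boldsymbol\lambda)\mapsto(\boldsymbol\beta,\boldsymbol\mu)$ is a smooth bijection of $\mathbb R^n\times(0,\infty)^T$ with smooth inverse, so it preserves stationary points and feasible maximizers. In the new variables,

$$\ell_I=\ell(\boldsymbol\beta)+\sum_t\,(m_t\log\mu_t-\mu_t).$$

The sum does not involve $\boldsymbol\beta$. Its only stationary point, and its only maximizer, is $\mu_t=m_t$ for all $t$, which means $\boldsymbol\lambda=\boldsymbol\lambda^*(\boldsymbol\beta)$. All three claims follow. □

**Proof of Lemma 2.** The product (4) has one factor for each unit sold. A term of its expansion is obtained by selecting, for every unit, one product that was offered when that unit was sold. Selecting $j$ for a unit of $i$ contributes $e^{x_j-x_i}$, which is 1 if $j=i$.

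Given $a\ne b$, take a simple path $a=i_0\to i_1\to\dots\to i_r=b$. For each $p=1,\dots,r$, some unit of $i_{p-1}$ was sold while $i_p$ was offered. These $r$ units are distinct, because they are units of different products. Select $i_p$ for the $p$-th of them, and for every other unit select the product that was sold. The resulting term is

$$\prod_{p=1}^r e^{x_{i_p}-x_{i_{p-1}}}=e^{x_b-x_a}.$$

The pairs $(a,b)=(n,i)$ and $(i,n)$, for $i<n$, give the $2(n-1)$ distinct terms $e^{\pm x_i}$. The remaining terms are exponentials of linear functions, so their sum $R$ is nonnegative and convex. This proves (6).

The function $e^y+e^{-y}-y^2$ is nonnegative and convex. By (6), so is $h(\boldsymbol x)=f(\boldsymbol x)-\|\boldsymbol x\|^2$. Since $f\ge\|\boldsymbol x\|^2$, the function $f$ attains its minimum at some $\boldsymbol x^*$, and $\nabla f(\boldsymbol x^*)=\boldsymbol 0$. Convexity of $h$ gives

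$$0\le\langle\nabla h(\boldsymbol x)-\nabla h(\boldsymbol x^*),\,\boldsymbol x-\boldsymbol x^*\rangle=\langle\nabla f(\boldsymbol x),\,\boldsymbol x-\boldsymbol x^*\rangle-2\|\boldsymbol x-\boldsymbol x^*\|^2 .$$

The Cauchy–Schwarz inequality now yields (7). □

**Proof of Proposition 1.** Lemma 1 gives (ii) ⇔ (iii).

By (2) and (5), $\nabla\ell(\boldsymbol\beta)=\boldsymbol 0$ if and only if $\nabla f(\boldsymbol x)=\boldsymbol 0$. Since $f$ is convex, its stationary points are its minimizers. Under the bijection (3), the feasible stationary points of $\ell$ and the feasible maximizers of $\ell$ thus both correspond to the minimizers of $f$. Hence (ii) says that $f$ has exactly one minimizer.

((i) ⇒ (ii)) By Lemma 2, a minimizer $\boldsymbol x^*$ exists, and by (7) every minimizer equals $\boldsymbol x^*$.

((ii) ⇒ (i)) Suppose that $G$ is not strongly connected. Then the set $A$ of nodes reachable from some node is a nonempty proper subset of $\mathcal N$, and no edge leaves it. Starting from any $\boldsymbol\beta$, decrease $\beta_i$ by 1 for each $i\in A$. This changes $\boldsymbol x$, because the shift is not constant across products.

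A summand $e^{x_j-x_i}=e^{\beta_j-\beta_i}$ in (4) increases only if $i\in A$ and $j\notin A$. In a factor with $z_{it}>0$, this would require an edge leaving $A$. Hence $f$ does not increase, and no point can be its only minimizer. □

**Proof of Lemma 3.** The constant $c$ in (8) does not affect $\ell$, so take $c=0$. Write $V_t$ and $E_i$ for the values at $\boldsymbol\beta$, and $V_t^+=V_t(\boldsymbol\beta^+)$. Exchanging the order of summation gives

$$\sum_t m_t\frac{V_t^+}{V_t}=\sum_iE_i\,e^{\beta_i^+-\beta_i}=\sum_iK_i=\sum_tm_t.$$

Since $\log y\le y-1$, it follows that $\sum_tm_t\log(V_t^+/V_t)\le0$. By (1) and a second use of the same inequality,

$$\ell(\boldsymbol\beta^+)-\ell(\boldsymbol\beta)\ \ge\ \sum_iK_i\log\frac{K_i}{E_i}\ =\ -2\sum_iK_i\log\sqrt{\frac{E_i}{K_i}}\ \ge\ 2\sum_i\Big(K_i-\sqrt{K_iE_i}\Big).$$

The last expression equals $\sum_i(\sqrt{K_i}-\sqrt{E_i})^2$, because $\sum_iE_i=\sum_iK_i$. □

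**Proof of Proposition 2.** (a) Monotonicity follows from Lemmas 3 and 1. Since $\ell\le0$, the sequence $\ell(\boldsymbol\beta^{(k)})$ converges, and its increments tend to zero. Lemma 3 then gives $\boldsymbol E(\boldsymbol\beta^{(k)})\to\boldsymbol K$, that is, $\nabla\ell(\boldsymbol\beta^{(k)})\to\boldsymbol 0$. Limit points are stationary because $\nabla\ell$ is continuous.

(b) Let $\boldsymbol x^{(k)}$ correspond to $\boldsymbol\beta^{(k)}$. By (7), (5) and part (a),

$$2\|\boldsymbol x^{(k)}-\boldsymbol x^*\|\le\|\nabla f(\boldsymbol x^{(k)})\|\le e^{-\ell(\boldsymbol\beta^{(1)})}\,\|\boldsymbol K-\boldsymbol E(\boldsymbol\beta^{(k)})\|\longrightarrow0 .$$

The iterates are feasible for $k\ge2$, so by (3) they converge to the feasible maximizer $\boldsymbol\beta^*$ of $\ell$. By continuity, $\boldsymbol\lambda^{(k)}\to\boldsymbol\lambda^*(\boldsymbol\beta^*)$. Lemma 1 identifies the limit as the unique maximizer of $\ell_I$ subject to the market share constraint. □
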